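# Submodular linear programs on forests without uncrossing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faigle and Kern considered a primal-dual pair of linear programs defined by a submodular function on a lattice of ideals of a rooted forest. They proved that a greedy algorithm solves both programs whenever the dual is feasible. We give a short, self-contained proof of this theorem. The idea is to let one dual coefficient, that of the largest ideal, become negative during the induction. All ideals of a dual solution can then be intersected at once with the ideal chosen by the algorithm. No uncrossing, change of variables or structure theory of distributive lattices is needed.

*Keywords:* Greedy algorithm; Submodular function; Rooted forest; Total dual integrality

## 1. Introduction

The greedy algorithm of Edmonds [2] for polymatroids and the NW-corner rule, analyzed by Hoffman [8] for Monge costs, both produce a solution supported on a chain. Queyranne et al. [11] placed the two algorithms in one linear programming model. Faigle and Kern [3] formulated such a model for ordered sets, with one constraint on the maximal elements of each ideal in a given family. Their main result (Theorems 3.2 and 4.1 of [3]) concerns a rooted forest, a family closed under union and intersection, and a submodular right-hand side. If the dual program is feasible, then the greedy algorithm finds a dual solution, and every primal vector that is tight on the greedy chain is feasible. Both are therefore optimal.

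The proof in [3] selects an extremal dual solution and uncrosses it along a minimal cover of the ground set. A second induction, in which elements are identified, yields primal feasibility. Later treatments reduce the problem to other models. The published version of [11] encompasses rooted forests, and Fujishige [6] relates the polyhedra to submodular flows. The shortest route known to us, and the work closest to this note, is that of Ando [1]: Möbius inversion on the forest turns the feasible region into an ordinary submodular polyhedron. The substance of the theorem then lies in the greedy theorem for submodular systems. Its usual proof represents the lattice by an order on the blocks of a partition and characterizes the admissible weights in terms of that order (cf. [5]). To recover the statement of [3], one must also match the steps of the two algorithms.

The present note proves the theorem directly, using no earlier result. The difficulty is to show that a greedy step never destroys dual feasibility. We avoid it by carrying a weaker property through the induction: the residual weight vector is a combination of constraint rows in which the coefficient of the largest ideal may have either sign. One substitution, equation (6) below, shows that this property is preserved. At the end it forces the residual to vanish, while the greedy solution is nonnegative by construction.

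This invariant and its update are our contribution, and we are not aware of their earlier use. The other ingredients are known. The identity in Section 2 is implicit in Lemma 3.2 of [3], and its one-line proof is the Möbius formula underlying [1]; see also [7] for lattice polyhedra with such modular rows. The comparison of weights in Section 3 is adapted from Lemma 3.1 of [3]. A sign-free multiplier for the ground set is familiar from base polyhedra [5]. The induction in Section 4 is the classical one for Edmonds' algorithm.

## 2. The model

Let $P=(E,\le)$ be a finite *rooted forest*, i.e., an order in which each element has at most one upper neighbor. An *ideal* is a set $A\subseteq E$ such that $e\le a\in A$ implies $e\in A$. We write $A^+$ for the set of maximal elements of $A$, and $L_A\in\mathbb R^E$ for the incidence vector of $A^+$.

Throughout, $\mathcal A$ is a family of ideals and $f:\mathcal A\to\mathbb R$ is a function such that

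(H.1) $\emptyset,E\in\mathcal A$ and $f(\emptyset)=0$;

(H.2) $A\cup B,\ A\cap B\in\mathcal A$ for all $A,B\in\mathcal A$.

The standing assumptions of [3] imply these conditions. There, every element is required to be maximal in some member of $\mathcal A$, which gives $E\in\mathcal A$ by taking unions.

For $c\in\mathbb R^E$, we consider the linear program

$$\max\ c\cdot x\quad\text{s.t.}\quad L_A\cdot x\le f(A)\quad\text{for all }A\in\mathcal A, \tag{1}$$

and its dual

$$\min\ \sum_{A\in\mathcal A}f(A)\,y_A\quad\text{s.t.}\quad\sum_{A\in\mathcal A}y_AL_A=c,\quad y\ge0. \tag{2}$$

The forest property is used only in the following identity.

**Lemma 2.1.** *For all ideals $A$ and $B$,*

$$L_A+L_B=L_{A\cap B}+L_{A\cup B}.$$

**Proof.** Write $[\,\cdot\,]$ for the truth value of a statement. If $e$ has the upper neighbor $p$, then $L_A(e)=[e\in A]-[p\in A]$. If it has none, then $L_A(e)=[e\in A]$. Each bracket, as a function of $A$, satisfies the identity. $\square$

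## 3. Dual feasibility

For $S\in\mathcal A$, let $\mathcal A(S)=\{A\in\mathcal A\mid A\subseteq S\}$. The following is the algorithm of [3], with $S$ denoting the current ground set and $r$ the residual weights.

**Greedy Algorithm**

*Initialize:* $S\leftarrow E$; $r\leftarrow c$; $y\leftarrow0$.

*Iterate:* WHILE $S\ne\emptyset$ DO:

1. let $\mu=\min\{r_g\mid g\in S^+\}$;
2. call $B\in\mathcal A(S)$ a *candidate* if there is some $e\in S^+\setminus B$ with $r_e=\mu$, and choose any inclusionwise maximal candidate $T$;
3. set $y_S\leftarrow\mu$; $r\leftarrow r-\mu L_S$; $S\leftarrow T$.

The empty set is always a candidate and $S$ never is, so the algorithm is well defined and terminates. The successive values of $S$ form the *greedy chain*

$$\mathcal L=\{\emptyset=A_0\subset A_1\subset\dots\subset A_m=E\}.$$

Our invariant is $r\in K(S)$, where

$$K(S)=\Big\{\sum_{A\in\mathcal A(S)}z_AL_A\ \Big|\ z_S\in\mathbb R,\ \ z_A\ge0\text{ for all }A\ne S\Big\}.$$

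**Lemma 3.1.** *Suppose that $r\in K(S)$ at the start of an iteration. Then*

(a) *$A\cup T=S$ for all $A\in\mathcal A(S)$ with $A\not\subseteq T$;*

(b) *$r-\mu L_S\in K(T)$.*

**Proof.** Write $r=\sum z_AL_A$ as in the definition of $K(S)$; all sums are over members of $\mathcal A(S)$. An element of $S^+$ is maximal in every such member that contains it. Hence

$$r_g=\sum_{A\ni g}z_A\quad\text{for all }g\in S^+. \tag{3}$$

Choose $e\in S^+\setminus T$ with $r_e=\mu$. If $e\notin A$, then $A\cup T$ is a candidate, so $A\subseteq T$ by the maximality of $T$. Thus the sets containing $e$ are exactly those not contained in $T$, and (3) gives

$$\mu=\sum_{A\not\subseteq T}z_A. \tag{4}$$

For (a), suppose that $B\in\mathcal A$ satisfies $T\subsetneq B\subsetneq S$. As $B$ is an ideal, it misses some $g\in S^+$. Since $g\notin T$, every term of (3) occurs in (4). The term $z_S$ occurs in both, and all other terms are nonnegative. So $r_g\le\mu$, that is, $r_g=\mu$. But then $B$ is a candidate larger than $T$. Hence no such $B$ exists, and (a) follows.

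For (b), Lemma 2.1 and (a) yield

$$L_A=L_{A\cap T}+\begin{cases}L_S-L_T,&\text{if }A\not\subseteq T,\\ 0,&\text{if }A\subseteq T.\end{cases} \tag{5}$$

Multiply by $z_A$, sum over $A$, and use (4):

$$r-\mu L_S=\sum_Az_AL_{A\cap T}-\mu L_T. \tag{6}$$

The only terms on the right whose coefficients can be negative are $z_SL_{S\cap T}$ and $-\mu L_T$. Both are multiples of $L_T$, so the vector lies in $K(T)$. $\square$

**Theorem 3.1.** *Let $P$ be a rooted forest and assume* (H.1) *and* (H.2). *If* (2) *is feasible, then every run of the Greedy Algorithm produces a feasible solution of* (2). *Thus the output is feasible if and only if* (2) *is.*

**Proof.** Feasibility of (2) gives $c\in K(E)$ and $c\ge0$. By Lemma 3.1(b), $r\in K(S)$ holds throughout the run. At the end $r\in K(\emptyset)=\{0\}$, which means $c=\sum_Ay_AL_A$. The choice of $\mu$ keeps $r$ nonnegative, so every $\mu$ is nonnegative and $y\ge0$. $\square$

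Negative coefficients do arise in the argument, although they never appear in the output.

**Example 3.1.** Let $\mathcal A$ consist of all subsets of the trivially ordered set $\{1,2,3\}$, and start from the representation $c=L_{\{1\}}+L_{\{2\}}+L_{\{3\}}$. The first iteration has $\mu=1$ and may choose $T=\{1,2\}$. Then (6) represents the residual as

$$0=L_{\{1\}}+L_{\{2\}}+L_\emptyset-L_{\{1,2\}}.$$

This representation is not feasible for the reduced dual program, but it is all that the next application of Lemma 3.1 requires.

## 4. Primal feasibility and optimality

The function $f$ is *submodular* if

$$f(A)+f(B)\ge f(A\cap B)+f(A\cup B)\quad\text{for all }A,B\in\mathcal A.$$

Following [3], we call $x\in\mathbb R^E$ *primally $\mathcal L$-greedy* if

$$L_{A_i}\cdot x=f(A_i)\quad\text{for }i=1,\dots,m. \tag{7}$$

Such a vector always exists. Choose $e_i\in A_i^+\setminus A_{i-1}$ for each $i$, and set all other coordinates of $x$ to zero. The $i$th equation contains $x_{e_i}$ with coefficient $1$ and no $x_{e_j}$ with $j>i$, so (7) can be solved by forward substitution.

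**Theorem 4.1.** *Let $P$ be a rooted forest and assume* (H.1) *and* (H.2). *Let $f$ be submodular, let* (2) *be feasible, and let $y$ and $\mathcal L$ come from any run of the Greedy Algorithm. Then every primally $\mathcal L$-greedy vector $x$ is feasible for* (1). *Moreover, $x$ is optimal for* (1) *and $y$ is optimal for* (2).

**Proof.** The slack $h(A)=f(A)-L_A\cdot x$ vanishes on $\mathcal L$, and it is submodular by Lemma 2.1. We show by induction on $i$ that $h\ge0$ on $\mathcal A(A_i)$. For $i=0$, this is $h(\emptyset)=0$.

Let $A\in\mathcal A(A_i)$ with $A\not\subseteq A_{i-1}$. By the proof of Theorem 3.1, Lemma 3.1 applies to every iteration, so $A\cup A_{i-1}=A_i$. Therefore

$$h(A)\ge h(A\cap A_{i-1})+h(A_i)-h(A_{i-1})=h(A\cap A_{i-1})\ge0.$$

The case $i=m$ says that $x$ is feasible.

Finally, $y$ is feasible by Theorem 3.1 and is supported on $\mathcal L$. Hence

$$c\cdot x=\sum_Ay_A\,(L_A\cdot x)=\sum_Ay_Af(A),$$

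and both vectors are optimal by weak duality. $\square$

The algorithm computes $y$ from $c$ by subtractions and minima, so $y$ is integral whenever $c$ is. This gives Corollary 4.1 of [3].

**Corollary 4.1.** *Let $P$ be a rooted forest, assume* (H.1) *and* (H.2), *and let $f$ be submodular. Then the system of inequalities in* (1) *is totally dual integral.*

Rooted forests are exactly the orders for which Lemma 2.1 holds. Indeed, suppose that $e$ has two upper neighbors, and let $A$ and $B$ be the ideals they generate. Then $e$ is maximal in $A\cap B$ but in none of $A$, $B$ and $A\cup B$. For general orders, the greedy algorithm has been analyzed under other conditions on $f$; see [4,10], and [9] for convex geometries.

## References

[1] K. Ando, "Möbius functions of rooted forests and Faigle–Kern's dual greedy polyhedra," *IEICE Transactions on Fundamentals* E86-A (2003) 995–999.

[2] J. Edmonds, "Submodular functions, matroids and certain polyhedra," in: R. Guy et al., eds., *Combinatorial Structures and their Applications* (Gordon and Breach, New York, 1970) pp. 69–87.

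[3] U. Faigle and W. Kern, "Submodular linear programs on forests," *Mathematical Programming* 72 (1996) 195–206.

[4] U. Faigle and W. Kern, "On the core of ordered submodular cost games," *Mathematical Programming* 87 (2000) 483–499.

[5] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Annals of Discrete Mathematics, Vol. 58 (Elsevier, Amsterdam, 2005).

[6] S. Fujishige, "A note on Faigle and Kern's dual greedy polyhedra," *Mathematical Programming* 88 (2000) 217–220.

[7] S. Fujishige and B. Peis, "Lattice polyhedra and submodular flows," *Japan Journal of Industrial and Applied Mathematics* 29 (2012) 441–451.

[8] A.J. Hoffman, "On simple linear programming problems," in: V. Klee, ed., *Convexity*, Proceedings of Symposia in Pure Mathematics, Vol. 7 (American Mathematical Society, Providence, RI, 1963) pp. 317–327.

[9] K. Kashiwabara and Y. Okamoto, "A greedy algorithm for convex geometries," *Discrete Applied Mathematics* 131 (2003) 449–465.

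[10] U. Krüger, "Structural aspects of ordered polymatroids," *Discrete Applied Mathematics* 99 (2000) 125–148.

[11] M. Queyranne, F. Spieksma and F. Tardella, "A general class of greedily solvable linear programs," *Mathematics of Operations Research* 23 (1998) 892–908.
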